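# A Short Proof of the Characterization of 1-Greedy Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Albiac and Wojtaszczyk showed that a semi-normalized basis of a real Banach space, of finite or infinite dimension, is 1-greedy if and only if it is unconditional with suppression constant 1 and has Property A. We give a short, self-contained proof. The support of a competing approximation is turned into the greedy set one index at a time, and convexity of the norm along a segment shows that the error never grows. The multiplier inequality on which earlier proofs rest is not needed.

## 1 Introduction

Throughout, $(e_n)_{n=1}^{\eta}$, $\eta\le\infty$, is a semi-normalized basis of a real Banach space $X$, and $x_n$ is the $n$-th coefficient of $x\in X$. For a positive integer $m\le\eta$, let $\Sigma_m$ be the set of vectors with at most $m$ nonzero coefficients, and put
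$$\sigma_m(x)=\inf_{y\in\Sigma_m}\|x-y\|.$$
A finite set of indices $A$ is a *greedy set* for $x$ if $|x_k|\ge|x_j|$ whenever $k\in A$ and $j\notin A$. The greedy algorithm selects such a set with $|A|=m$ and returns $\mathcal G_m(x)=\sum_{n\in A}x_ne_n$. Ties may be broken by any fixed rule.

DEFINITION The basis is *1-greedy* if $\|x-\mathcal G_m(x)\|=\sigma_m(x)$ for all $x$ and $m$.

Konyagin and Temlyakov [8] proved that these two errors are uniformly comparable exactly when the basis is unconditional and democratic. Albiac and Wojtaszczyk [3] found the condition for equality. Their theorem (Theorem 3.4 of [3], numbered 3.1 in the preprint) is Theorem 3.1 below.

The shortest earlier proofs we know are that of Dilworth, Kutzarova, Odell, Schlumprecht and Zsák [7, Theorem 2] and its refinement by Albiac and Ansorena [1, Remark 2.6]. Like the original proof and that of Berná and Blasco [4], they compare a greedy set $A$ with a competing set $B$ in three stages:

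1. The coefficients on $A\setminus B$ are cut down to a common modulus.
2. Property A moves the resulting block to $B\setminus A$.
3. A convexity argument in several variables recovers the true coefficients there.

The first stage requires a separate inequality for multipliers with values in $[0,1]$, obtained by writing them as averages of projections.

We do not cut down any coefficient. The largest coefficient on $A\setminus B$ is already a largest coefficient of the residual $\sum_{n\notin B}x_ne_n$, so Property A applies to it as it stands. This removes the multiplier inequality, the threshold and the sign patterns, and no reduction to finitely supported vectors is needed in the comparison. The method is specific to the constant 1, and we make no claim about the estimates for general constants in [1, 7].

Working with one coordinate at a time is not a new idea. The closest precedent is due to Dilworth and Khurana [6, Lemma 3.1 and Theorem 3.2]. They use the same segment estimate and iterate it to characterize 1-partially greedy bases, where the competitor is a projection onto indices lying to the left of the greedy set. Berná and González [5] use that estimate for $m=1$, but reach general $m$ by quoting [4], and hence the multiplier inequality. Our contribution is to run the exchange against an arbitrary competitor, so that it replaces all three stages above. For necessity we merge the two test vectors of [7] into one inequality, in the spirit of Property $(Q^*)$ of [4].

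Section 2 recalls what suppression constant 1 means. Section 3 contains the proof and derives the main theorems of [1] and [5] from it. Section 4 gives two examples showing that its ingredients are needed.

We write $\operatorname{supp}x=\{n:x_n\ne0\}$, $\|x\|_\infty=\max_n|x_n|$ and $P_Ax=\sum_{n\in A}x_ne_n$.

## 2 Preliminary Results

The basis is *unconditional with $K_s=1$* if, for every set of indices $E$, the projection $P_E$ is defined on all of $X$ and has norm at most 1. We use the standard equivalent form
$$\|x-P_Ax\|\le\|x\|\qquad(x\in X,\ A\text{ finite}).\tag{1}$$

For completeness we recall why the usual definitions agree. Taking $E$ to be the complement of $A$ gives (1). Conversely, (1) with $A=\operatorname{supp}x\setminus E$ gives $\|P_Ex\|\le\|x\|$ for finitely supported $x$, so $P_E$ extends to a contraction on $X$. Unconditionality in the form used in [3] also follows. Let $x=\sum b_ne_n$ be a finite sum, $|a_n|\le|b_n|$, and $f\in X^*$ of norm 1. With $E=\{n:b_nf(e_n)>0\}$ we have
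$$f\Big(\sum a_ne_n\Big)\le\sum|b_nf(e_n)|=f(P_Ex)-f(x-P_Ex)\le2\|x\|.$$

## 3 Property A

Property A, introduced in [3], says that the norm of a vector is unchanged when some of its coefficients of largest modulus are moved to distinct places outside its support, with arbitrary changes of their signs. Call $z$ the part that stays, $u$ the part that moves and $v$ its image. The condition then reads as follows.

DEFINITION The basis has *Property A* if
$$\|z+u\|=\|z+v\|\tag{2}$$
whenever $z,u,v\in X$ have pairwise disjoint supports, $|\operatorname{supp}u|=|\operatorname{supp}v|<\infty$, and all nonzero coefficients of $u$ and $v$ have one common modulus $c\ge\|z\|_\infty$.

**Theorem 3.1** (Albiac and Wojtaszczyk [3]). *A semi-normalized basis $(e_n)_{n=1}^{\eta}$ of a real Banach space is 1-greedy if and only if it is unconditional with $K_s=1$ and has Property A.*

PROOF: *Necessity.* Let $w$ and $v$ have disjoint supports, with $|\operatorname{supp}v|=m\ge1$ and $|v_n|\ge\|w\|_\infty$ on $\operatorname{supp}v$. For $t>1$ we have $\mathcal G_m(w+tv)=tv$, so $\|w\|\le\|w+tv-y\|$ for every $y\in\Sigma_m$. Letting $t\to1$,
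$$\|w\|\le\|w+v-y\|\qquad(y\in\Sigma_m).\tag{3}$$
To get (1) for $A\neq\emptyset$, take $w=x-P_Ax$, $v=(1+\|x\|_\infty)\sum_{n\in A}e_n$ and $y=v-P_Ax$. To get (2) for $u\ne0$, take $w=z+u$ and $y=u$, and then interchange $u$ and $v$.

*Sufficiency.* Let $A$ be a greedy set for $x$ with $|A|=m$, and let $y$ be supported in a set $B$ with $|B|=m$. Applying (1) to $x-y$ gives $\|x-P_Bx\|\le\|x-y\|$. It remains to prove
$$\|x-P_Ax\|\le\|x-P_Bx\|.\tag{4}$$
If $B\ne A$, choose any $j\in B\setminus A$, and choose $k\in A\setminus B$ with $|x_k|$ as large as possible. Put $z=x-P_{B\cup\{k\}}x$. Since $A$ is greedy, the choice of $k$ gives $\|z\|_\infty\le|x_k|$, and $x_j$ lies between $-x_k$ and $x_k$. By convexity and (2),
$$\|z+x_je_j\|\le\max_{\pm}\|z\pm x_ke_j\|=\|z+x_ke_k\|.\tag{5}$$
The right side is $\|x-P_Bx\|$. The left side is $\|x-P_{B'}x\|$, where $B'$ is $B$ with $j$ replaced by $k$. After $|A\setminus B|$ such replacements we arrive at $A$, which proves (4). $\square$

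The proof keeps the two hypotheses apart and uses (2) only for single coordinates. Two further known results follow at once.

**Proposition 3.2** (Albiac and Ansorena [1]). *The basis has Property A if and only if $\|x-\mathcal G_m(x)\|\le\|x-P_Bx\|$ for all $x$, $m$ and $B$ with $|B|=m$.*

PROOF: The proof of (4) used only Property A. Conversely, in deriving (2) we compared $w+tv=z+u+tv$ only with $y=u$, which is its projection onto a set of $m$ indices. $\square$

**Proposition 3.3** (Berná and González [5]). *If $\|x-\mathcal G_1(x)\|=\sigma_1(x)$ for all $x\in X$, then the basis is 1-greedy.*

PROOF: The hypothesis gives (3) for $m=1$. Hence (1) holds for singletons, and by repetition for all finite sets. It also follows that (2) holds when $u$ and $v$ each have one nonzero coefficient. The proof of sufficiency used nothing more. $\square$

**Remark.** The three proofs also work over the complex field, with (1) and (2) read for complex coefficients. Write $x_j=\omega|x_j|$ with $|\omega|=1$, and replace $\pm x_k$ by $\pm\omega|x_k|$ in the middle term of (5).

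## 4 Examples

### 4.1 Property A does not imply 1-Greedy

Take two linearly independent, non-orthogonal unit vectors as a basis of the Euclidean plane. If $u\ne0$ in (2), then $z=0$ and both sides equal $c$. So Property A holds, and with it (4). The coordinate projections are not orthogonal, so (1) fails and the basis is not 1-greedy. Infinite-dimensional examples are harder and are constructed in [2].

### 4.2 Without convexity, $K_s=1$ + Property A does not imply 1-Greedy

For $x\in c_0$ put
$$N(x)=\|x\|_\infty+\sup_{i,j}\,\min\{|x_j|,\ |x_i|-|x_j|\}.$$
This function is absolutely homogeneous and satisfies $\|x\|_\infty\le N(x)\le\frac32\|x\|_\infty$, so it is a quasi-norm. It is invariant under permutations and changes of sign, so the unit vector basis satisfies (2).

The supremum is nonnegative, as the terms with $i=j$ show. Deleting a coordinate makes the terms that involve it nonpositive and leaves the others unchanged. Hence (1) holds too.

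However, for $x=(2,2,1,0,\dots)$,
$$N(x-\mathcal G_1(x))=3>2=N(x-e_3).$$
Thus the appeal to convexity in (5) cannot be dropped.

## References

Statement numbers for [1], [6] and [7] refer to the arXiv versions.

[1] F. Albiac and J. L. Ansorena, *Characterization of 1-almost greedy bases*, Rev. Mat. Complut. **30** (2017), 13–24; arXiv:1506.03397.

[2] F. Albiac, J. L. Ansorena, Ó. Blasco, H. V. Chu and T. Oikhberg, *Counterexamples in isometric theory of symmetric and greedy bases*, J. Approx. Theory **297** (2024), 105970.

[3] F. Albiac and P. Wojtaszczyk, *Characterization of 1-greedy bases*, J. Approx. Theory **138** (2006), 65–86.

[4] P. M. Berná and Ó. Blasco, *Characterization of greedy bases in Banach spaces*, J. Approx. Theory **215** (2017), 28–39.

[5] P. M. Berná and D. González, *Non-linear approximation by 1-greedy bases*, arXiv:2212.02577.

[6] S. J. Dilworth and D. Khurana, *Characterizations of almost greedy and partially greedy bases*, arXiv:1805.06778.

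[7] S. J. Dilworth, D. Kutzarova, E. Odell, Th. Schlumprecht and A. Zsák, *Renorming spaces with greedy bases*, J. Approx. Theory **188** (2014), 39–56; arXiv:1403.3777.

[8] S. V. Konyagin and V. N. Temlyakov, *A remark on greedy approximation in Banach spaces*, East J. Approx. **5** (1999), 365–379.
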